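# The Optimal Trade-off between Systematic and Run-to-Run Coverage Error under Monotone Difficulty Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A difficulty score learned on a source task can even out conformal coverage on a target task. The gain is measured by the conditional coverage error (CCE), which averages coverage over runs, and it has been observed to come with larger variation between runs. We determine the exchange rate. Suppose the target loss is a bounded monotone function of $K$ difficulty scores times independent, regular noise, such as an absolute Gaussian. Suppose also that the scores have a density bounded above and below. Let $N=n/W$, for $n$ target samples and known importance weights bounded by $W$. Among methods that threshold the loss at a function of the scores and have worst-case run-to-run error at most $r$, the smallest worst-case CCE is of order

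$$N^{-\frac{K+1}{K(K+2)}}\;r^{-\max\{\frac1K,\frac K{K+2}\}}.$$

This holds without logarithmic factors, for $r$ from a constant multiple of $N^{-1/\max\{K+2,2K\}}$ up to any constant below the error of a coin toss. For one score, the optimal product of the two errors is of order $N^{-2/3}$. The frontier is attained by a conformal method that keeps finite-sample marginal coverage when the model is wrong.

## 1 Introduction

Conformal prediction guarantees coverage on average over inputs (Vovk et al., 2005), and its weighted form (WCP) does so under covariate shift (Tibshirani et al., 2019). Coverage at individual inputs requires assumptions (Lei & Wasserman, 2014; Barber et al., 2021). Transfer learning suggests one: the source model may already know which inputs are hard.

Difficulty-Calibrated Conformal Prediction (DC-CP; Anonymous, 2026) builds on this idea. It divides the target loss by an isotonic function of a source-derived difficulty. Under a scale model and a consistent link, its CCE is proved to vanish in the population limit, with no rate.

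Section D.2 of that paper records a cost. On the Levy benchmark, the systematic error of DC-CP is 0.041, against 0.088 for locally weighted conformal prediction (LWCP). Its run-to-run error is 0.101, against 0.064, and the totals nearly tie. How far could any method lower the systematic error, and how much stability would it have to give up?

We answer this question up to constants, in the worst case over bounded monotone links. We allow $K\ge1$ difficulty scores, since the restriction to one is a stated limitation of DC-CP. For one score, and under the conditions of Section 4:

- A method whose total error has the optimal order $N^{-1/3}$ also has worst-case CCE of that order.
- CCE of order $N^{-1/2}$ is attainable, and it costs a run-to-run error of order $N^{-1/6}$.
- No threshold method has worst-case CCE of smaller order than $N^{-2/3}$, unless its run-to-run error approaches that of a coin toss.

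The least favorable links change character beyond two scores. A single procedure is optimal on both sides of this transition.

## 2 Methods

### 2.1 Systematic and run-to-run error

Fix a target predictor $\mu_T$, a loss $\ell=\ell_T(Y,\mu_T(X))\ge0$ and a difficulty map $D=D(X)\in[0,1]^K$. We observe $n$ i.i.d. pairs $(X_i,\ell_i)$ with $X_i\sim P_{\rm cal}$. The test input follows $P_{\rm test}$, with the same law of $\ell$ given $X$. We assume $w=dP_{\rm test}/dP_{\rm cal}\le W$ and put $N=n/W\ge2$. The Difficulty Transfer Hypothesis of Anonymous (2026) is

$$\ell=g(D)\,Z,\qquad Z\perp\!\!\!\perp X.\tag{DTH}$$

A *run* consists of the sample and an independent random seed. A *threshold method* maps a run to a function $\hat q:[0,1]^K\to[-\infty,\infty]$ and reports $\{y:\ell_T(y,\mu_T(x))\le\hat q(D(x))\}$. Its realized coverage at the test difficulty is

$$U=\mathbb P\big(\ell\le\hat q(D)\mid D,\text{run}\big).$$

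The systematic and run-to-run errors are

$$\mathrm{CCE}^2=\mathbb E\big[(\mathbb E[U\mid D]-(1-\alpha))^2\big],\qquad \mathrm{RUN}^2=\mathbb E\big[\mathrm{Var}(U\mid D)\big].\tag1$$

The first is Equation (7) of Anonymous (2026). The second is the population version of the run-to-run term in its Section D.2. The total error satisfies

$$\mathrm{TOT}^2:=\mathbb E[(U-(1-\alpha))^2]=\mathrm{CCE}^2+\mathrm{RUN}^2.$$

Some constraint on RUN is needed. A coin toss that reports everything with probability $1-\alpha$, and nothing otherwise, has $\mathrm{CCE}=0$ and $\mathrm{RUN}=\sqrt{\alpha(1-\alpha)}$.

### 2.2 Difficulty-Binned Conformal Prediction

Our method, DB-CP, uses the tune set to decide how finely to stratify, and leaves the loss unnormalized. It has one parameter $s$, the desired order of RUN.

Split the sample into a tune half and a calibration half. Keep each point independently with probability $w(X_i)/W$, so that kept points follow the test law.

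Let $Q_j(d)$ be the dyadic cube of side $2^{-j}$ that contains $d$. An average over such a cube has noise level

$$\sigma_j=(N2^{-jK})^{-1/2}.$$

In each cube, average $\ell/(1+\ell)$ over the kept tune points, using 0 if there are none. Let $\hat\Delta(Q)$ be the range of these averages over the $3^K$ cubes of the same size that touch $Q$, including $Q$. If $Q$ touches the boundary of $[0,1]^K$, set $\hat\Delta(Q)=1$.

Let $j_0$ be the least integer with $2^{j_0}\ge N^{1/(K+2)}$. Refine around $d$ until level

$$J(d)=\min\Big\{j\ge j_0:\ \min_{j_0\le i\le j}\hat\Delta(Q_i(d))\le\sigma_j\Big\}.\tag2$$

The cubes $Q_{J(d)}(d)$ form a partition, and we call them *leaves*. Cut each leaf of level $j$ into $t_j^K$ equal cubes, called *bins*, where

$$t_j=\big\lceil(s^22^j/\sigma_j)^{1/K}\big\rceil.\tag3$$

Finally, draw $\xi$ uniformly from $[0,1)$. On a bin with $\nu$ kept calibration losses, use their order statistic

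$$\hat q=\ell_{(\kappa)},\qquad\kappa=\lfloor(1-\alpha)(\nu+1)+\xi\rfloor,\qquad\ell_{(0)}=-\infty,\quad\ell_{(\nu+1)}=+\infty.\tag4$$

With exact weights, marginal coverage is at least $1-\alpha$ whether or not DTH holds (Section A.2). The method does not need to know whether the link increases or decreases.

### 2.3 Why DB-CP works

Define

$$r_N=N^{-1/\max\{K+2,\,2K\}},\qquad\Psi_N(r)=N^{-\frac{K+1}{K(K+2)}}\,r^{-\max\{\frac1K,\frac K{K+2}\}}.$$

The function $\Psi_N$ is decreasing, and $\Psi_N(r_N)=r_N$.

**Theorem 1** (The coverage frontier; informal). *Assume DTH with a bounded monotone link and regular noise, a difficulty density bounded above and below, and known weights bounded by $W$. Fix $r_0<\sqrt{\alpha(1-\alpha)}$. For $Cr_N\le r\le r_0$, the smallest worst-case CCE of a threshold method with worst-case $\mathrm{RUN}\le r$ is of order $\Psi_N(r)$. DB-CP attains this order.*

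The following heuristic explains the exponents. Systematic error arises where a bin straddles a step of the link. A method can shrink its bins near a step, but only as precisely as it can locate the step.

A step of height $\delta$ can be located to within $\rho=(N\delta^2)^{-1/K}$. A bounded monotone link has room for about $1/\delta$ such steps, so a fraction $f=\rho/\delta$ of the space is suspect. Solving for the height gives $\delta=(Nf^K)^{-1/(K+2)}$.

To keep $\mathrm{RUN}\le r$, bins in the suspect region need $f/r^2$ points each, so their side is $\lambda=(f/(Nr^2))^{1/K}$. Each step contributes $\delta^2\lambda$ to $\mathrm{CCE}^2$, for a total of

$$\Gamma(f,r):=\Big(\frac f{Nr^2}\Big)^{\frac1K}(Nf^K)^{-\frac1{K+2}}=N^{-\frac{2(K+1)}{K(K+2)}}\,r^{-\frac2K}\,f^{\frac1K-\frac K{K+2}}.\tag5$$

A suspect fraction below $r^2$ can be handled by coin tosses. The maximum of (5) over $r^2\le f\le1$ is $\Psi_N(r)^2$.

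The exponent of $f$ changes sign at $K=2$. With one score, the hardest links have tiny steps everywhere. With three or more, they have taller steps confined to a fraction of order $r^2$ of the space.

## 3 Related work

Calibration within bins is Mondrian conformal prediction (Vovk et al., 2005; Lei & Wasserman, 2014). Boström & Johansson (2020) bin on a difficulty score, and Cabezas et al. (2025) and Kim et al. (2024) learn the bins with trees. Park et al. (2022) use rejection sampling under covariate shift. Rule (2) follows the principle of Lepski et al. (1997) and of adaptive dyadic partitioning (Binev et al., 2005). The new ingredient in DB-CP is the level-dependent subdivision (3), which goes below the resolution at which the link can be estimated.

Recent conformal theory bounds run-averaged conditional coverage under Lipschitz conditions (Min et al., 2026) and realized conditional coverage under Hölder conditions (Conrad et al., 2026). Ohn (2026) and Isaev et al. (2026) prove minimax lower bounds for coverage error. We know of no earlier result that determines the attainable pairs (CCE, RUN) over monotone links.

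The closest lower bounds are those of Low (1995) and Derumigny & Schmidt-Hieber (2023). They prove bias–variance trade-offs in Gaussian white noise, for functionals and for integrated error over smoothness classes. We use the $\chi^2$ change-of-expectation argument of the latter paper. Our prior must in addition hide the position of each step, since a method could otherwise spend its variance exactly there.

Dai et al. (2020) show that, up to logarithms, least-squares isotonic regression can have bias of order $n^{-1/3}$, improving to $n^{-2/3}$ for smooth, strictly increasing signals. Our upper bound needs neither property. The endpoint $r_N$ is, up to logarithms, the known rate of isotonic regression in $K$ variables (Han et al., 2019). Antichain constructions and counting along diagonals are standard in that literature (see also Gao & Wellner, 2007).

## 4 Results

Fix $K\ge1$, $\alpha\in(0,1)$, $G>1$ and $0<p_-\le1\le p_+$. We use the following conditions.

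**(A1)** DTH holds with $Z>0$ and a continuous link $g:[0,1]^K\to[1,G]$ that is nondecreasing in some coordinates and nonincreasing in the rest.

**(A2)** Under $P_{\rm test}$, $D$ has a density on $[0,1]^K$ with values in $[p_-,p_+]$. The weight $w\le W$ is known.

**(A3)** The variable $\log Z$ has a bounded density $\varphi$, with distribution function $\Phi$.

**(A4)** The density $\varphi$ is positive, and there are $c_Z,C_Z,t_Z>0$ such that

$$\varphi\ge c_Z\Phi(1-\Phi),\qquad\int\frac{\varphi(y-t)^2}{\varphi(y)}\,dy\le1+C_Zt^2\quad\text{for }|t|\le t_Z.$$

Gaussian residuals, for which $Z$ is half-normal, satisfy (A3) and (A4). The ratio $\varphi/(\Phi(1-\Phi))$ is then positive and continuous, with limits $1$ and $\infty$. For small $t$ the integral equals $(1-(e^{2t}-1)^2)^{-1/2}$.

Constants below depend only on $K,\alpha,G,p_\pm,r_0$ and the law of $Z$. They do not depend on $n,W,g,r$ or $s$.

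### 4.1 Main result I: A lower bound for every threshold method

**Theorem 2.** *Let $Z$ satisfy (A3) and (A4). Let $X=D$, let $P_{\rm test}$ be uniform on $[0,1]^K$, and let $P_{\rm cal}$ be $P_{\rm test}/W$ plus an atom of mass $1-1/W$ at the origin. Let $r_N\le r\le r_0<\sqrt{\alpha(1-\alpha)}$. Then every threshold method satisfies*

$$\sup_g\mathrm{RUN}\le r\quad\Longrightarrow\quad\sup_g\mathrm{CCE}\ge c\,\Psi_N(r),$$

*where the suprema run over continuous nondecreasing $g:[0,1]^K\to[1,G]$.*

The method may know the noise law and both input laws, and it need not be marginally valid. Since $X=D$, the theorem covers WCP, LWCP and DC-CP with any link estimator. The case $W=1$ has no shift.

### 4.2 Main result II: DB-CP attains the bound

**Theorem 3.** *Assume (A1)–(A3), and let $r_N\le s\le1$. Then DB-CP satisfies*

$$\mathrm{CCE}\le C\,\Psi_N(s),\qquad\mathrm{RUN}\le\mathrm{TOT}\le Cs.$$

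Taking $s=r/C$ and combining the two theorems gives Theorem 1. Table 1 lists the first cases.

Table 1: Optimal worst-case orders under (A1)–(A4), for $Cr_N\le r\le r_0$.

| Scores $K$ | Smallest TOT | Smallest CCE when $\mathrm{RUN}\le r$ |
|---|---|---|
| 1 | $N^{-1/3}$ | $N^{-2/3}\,r^{-1}$ |
| 2 | $N^{-1/4}$ | $N^{-3/8}\,r^{-1/2}$ |
| 3 | $N^{-1/6}$ | $N^{-4/15}\,r^{-3/5}$ |
| 4 | $N^{-1/8}$ | $N^{-5/24}\,r^{-2/3}$ |

The middle column follows by setting $r=s=r_N$. Theorem 2 also shows that a method with worst-case $\mathrm{TOT}=O(r_N)$ has worst-case CCE of order $r_N$. Thus any gain in the order of the CCE beyond $r_N$ worsens the order of the total error.

The gain is nonetheless compatible with consistency. If $s\to0$ and $Z$ has a unique $(1-\alpha)$-quantile $z$, then $\mathrm{TOT}\to0$ gives $\hat q(D)/(g(D)z)\to1$ in probability. With one score and $s=1/\log N$, the thresholds therefore approach the oracle thresholds while $\mathrm{CCE}=O(N^{-2/3}\log N)$.

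## 5 Discussion and conclusion

For bounded monotone links, trading systematic error against run-to-run error is unavoidable in the worst case. A better estimator of the link cannot remove the trade-off. A reported CCE should therefore be read together with the run-to-run error, and $\Psi_N$ gives the scale for that comparison.

The results have two main limitations.

(i) *They are worst-case orders for the population CCE.* The constants are not optimized, and the theorems do not predict the decile-based numbers of a particular benchmark. Links with a fixed smoothness bound may allow a better frontier. For $r$ of smaller order than $r_N$, Theorem 2 still gives CCE at least of order $r_N$, but we prove no matching upper bound.

(ii) *DB-CP is randomized and needs known, bounded weights.* It can return an empty or unbounded set. By Markov's inequality and Theorem 3, this has probability $O(s^2)$.

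## AI use statement

This manuscript, including its proofs, was produced by an AI system. It reports no new experiments.

## References

Anonymous. Difficulty-calibrated conformal prediction for transfer learning. Under review at ICLR 2027, 2026.

R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. The limits of distribution-free conditional predictive inference. *Inf. Inference*, 10, 2021.

P. Binev, A. Cohen, W. Dahmen, R. DeVore, and V. Temlyakov. Universal algorithms for learning theory, part I. *J. Mach. Learn. Res.*, 6, 2005.

H. Boström and U. Johansson. Mondrian conformal regressors. In *Proc. COPA*, 2020.

L. M. C. Cabezas, M. P. Otto, R. Izbicki, and R. B. Stern. Regression trees for fast and adaptive prediction intervals. *Inf. Sci.*, 2025.

A. Conrad, R. Isaev, D. Belomestny, E. Moulines, and S. Samsonov. Beyond marginal validity: finite-sample guarantees for localized conformal prediction. *arXiv:2608.06206*, 2026.

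R. Dai, H. Song, R. F. Barber, and G. Raskutti. The bias of isotonic regression. *Electron. J. Stat.*, 14, 2020.

A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Ann. Stat.*, 51, 2023.

F. Gao and J. A. Wellner. Entropy estimate for high-dimensional monotonic functions. *J. Multivar. Anal.*, 98, 2007.

Q. Han, T. Wang, S. Chatterjee, and R. J. Samworth. Isotonic regression in general dimensions. *Ann. Stat.*, 47, 2019.

R. Isaev, A. Conrad, D. Belomestny, E. Moulines, and S. Samsonov. Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. *arXiv:2609.24929*, 2026.

J. Kim, S. O'Hagan, and V. Ročková. Adaptive uncertainty quantification for generative AI. *arXiv:2408.08990*, 2024.

J. Lei and L. Wasserman. Distribution-free prediction bands for non-parametric regression. *J. R. Stat. Soc. B*, 76, 2014.

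O. V. Lepski, E. Mammen, and V. G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness. *Ann. Stat.*, 25, 1997.

M. G. Low. Bias-variance tradeoffs in functional estimation problems. *Ann. Stat.*, 23, 1995.

Y. Min, L. Peng, and C. Zou. Enhanced localized conformal prediction with imperfect auxiliary information. *arXiv:2606.08551*, 2026.

I. Ohn. Coverage and shape of conformal highest-density sets: a minimax theory. *arXiv:2611.11909*, 2026.

S. Park et al. PAC prediction sets under covariate shift. In *Proc. ICLR*, 2022.

R. J. Tibshirani, R. F. Barber, E. J. Candès, and A. Ramdas. Conformal prediction under covariate shift. In *Adv. Neural Inf. Process. Syst.*, 32, 2019.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

## A Algorithm and method details

### A.1 Algorithm

**Algorithm 1: DB-CP at a test input $x$.**

1. *Thinning.* Halve the sample, and keep point $i$ with probability $w(X_i)/W$.
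2. *Leaf.* Compute $J(D(x))$ from the kept tune points by (2).
3. *Bin.* Subdivide the leaf by (3), and find the bin containing $D(x)$.
4. *Threshold.* Compute $\hat q$ from the kept calibration losses in that bin by (4).
5. *Output.* Return $\{y:\ell_T(y,\mu_T(x))\le\hat q\}$.

Cubes are half-open, except along the upper faces of $[0,1]^K$.

### A.2 Marginal validity

Condition on the tune half, the bin of the test point, its count $\nu$ and $\xi$. The test loss and the $\nu$ kept losses in that bin are i.i.d., so coverage is at least $\kappa/(\nu+1)$. Since $\mathbb E\lfloor a+\xi\rfloor=a$ for every real $a$, averaging gives coverage at least $1-\alpha$.

## B Proofs

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to the constants allowed in Section 4.

### B.1 Proof of Theorem 2

Assume $\sup_g\mathrm{RUN}\le r$. Put $S=\sup_g\mathrm{CCE}$ and $v=\alpha(1-\alpha)$.

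**Step 1 (discontinuous links).**
The bounds $\mathrm{RUN}\le r$ and $\mathrm{CCE}\le S$ extend to every nondecreasing $g:[0,1]^K\to[1,G]$ that has $g(0)=1$ and is otherwise constant on the cells of a finite grid.

To see this, extend $g$ by 1 wherever a coordinate is negative, and let $g_\eta(d)$ be its average over $d-[0,\eta]^K$. Then $g_\eta$ is continuous and nondecreasing, and $g_\eta(0)=1$. As $\eta\to0$, it tends to $g$ almost everywhere, so the law of the sample converges in total variation. Since $\Phi$ is uniformly continuous, the first two moments of $U$ given $D$ converge almost everywhere. Bounded convergence gives the claim.

**Step 2 (scales).**
Put $f=1$ if $K\le2$, and $f=r^2/r_0^2$ if $K\ge3$. In both cases,

$$N^{-1/K}\le f\le1,\qquad r^2/f\le r_0^2,\qquad\Gamma(f,r)\asymp\Psi_N(r)^2.$$

Cut $[0,1]^K$ into $b^K$ equal *blocks*, where $b=\lceil(N/f^2)^{1/(K+2)}\rceil$. A *layer* is the set of blocks whose $K$ indices have a given sum. There are $L=K(b-1)+1$ layers. Call the $M=\lceil fL\rceil$ largest layers *active*. Their union $\mathcal A$ has volume at least $f$.

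Since $fb\ge(Nf^K)^{1/(K+2)}\ge1$, we have $fb\le M\le(K+1)fb$. Set $\delta=\min\{1,t_Z,\log G\}/M$. Then

$$\delta\asymp(fb)^{-1}\asymp(Nf^K)^{-1/(K+2)},\qquad Nb^{-K}\delta^2\le1.\tag6$$

Cut each block into $t^K$ equal *cells* of side $\lambda=1/(bt)$, where $t=\lceil A(Nr^2/f)^{1/K}/b\rceil$. The constant $A\ge1$ is fixed in Step 7.

We have $(Nr^2/f)^{1/K}\gtrsim b$. For $K\le2$ this follows from $r^2\ge N^{-2/(K+2)}$. For $K\ge3$ the left side is $(Nr_0^2)^{1/K}$, while $b\le2N^{1/K}$. Hence

$$N\lambda^Kr^2/f\le A^{-K},\qquad\lambda\gtrsim A^{-1}\big(f/(Nr^2)\big)^{1/K}.\tag7$$

**Step 3 (a prior with hidden steps).**
Choose constants $\varepsilon\in(0,1)$ and $c_0>0$ with $r_0^2/(1-\varepsilon)\le v-2c_0$. Independently in each active block, *raise* some cells as follows.

- With probability $1-\varepsilon$, raise none.
- Otherwise, choose uniformly one of the block's $K(t-1)+1\le Kt$ layers of cells. Raise all cells in higher layers, and raise each cell of the chosen layer by an independent fair coin.

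Let $a(d)$ count the active layers strictly below the block of $d$. Set $g(0)=1$, and elsewhere set

$$\log g(d)=\delta\,a(d)+\delta\,\mathbf 1\{d\text{ lies in a raised cell}\}.$$

This link is nondecreasing. Indeed, let $d\le d'$. If the two points lie in different blocks, then $d'$ lies in a strictly higher layer, so $a(d')\ge a(d)+\mathbf 1\{d\in\mathcal A\}$. If they lie in different cells of one block and $d$ is raised, then so is $d'$. Also $0\le\log g\le M\delta\le\log G$, so Step 1 applies.

**Step 4 (three coupled links).**
Draw $d$ uniformly from $\mathcal A$, and draw all blocks except that of $d$ from the prior. Complete the link in three ways:

- In $g_*$, no cell in the block of $d$ is raised.
- In $g_0$ and $g_1$, the chosen layer is the one containing the cell of $d$. Its other cells use the same fair coins in both links. The cell of $d$ is raised in $g_1$ only.

Write $\bar{\mathbb E}$ for the average over these choices. For $i\in\{*,0,1\}$, let $P_i$ and $\mathbb E_i$ refer to the run under $g_i$. Let $\beta_i$ be the mean coverage at $d$ under $g_i$, minus $1-\alpha$.

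Since $g_*(d)=g_0(d)=e^{-\delta}g_1(d)$, the realized coverage at $d$ is the same function $V=\Phi(y)$ of the run under $g_*$ and $g_0$. Here $y=\log(\hat q(d)/g_0(d))$, read as $-\infty$ if $\hat q(d)\le0$. Under $g_1$ it is $V'=\Phi(y-\delta)$. Thus

$$\beta_0-\beta_1=\mathbb E_1[V-V']-(\mathbb E_1V-\mathbb E_0V).\tag8$$

Now average (1) over the prior. Retaining only the event that defines $g_*$ gives

$$\bar{\mathbb E}\,\mathrm{Var}_*(V)\le\frac{r^2}{(1-\varepsilon)f},\qquad S^2\ge(1-\varepsilon)f\,\bar{\mathbb E}\beta_*^2.\tag9$$

Retaining instead the events that define $g_0$ and $g_1$ gives

$$S^2\ge\frac{\varepsilon f}{2Kt}\,\bar{\mathbb E}(\beta_0^2+\beta_1^2).\tag{10}$$

We will show that $S^2\gtrsim f\delta^2/t$. If $\bar{\mathbb E}\beta_*^2>c_0^2$, this follows from (9). Assume therefore that $\bar{\mathbb E}\beta_*^2\le c_0^2$.

**Step 5 (raising the cell lowers coverage).**
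The map $u\mapsto u(1-u)$ is 1-Lipschitz on $[0,1]$. By (9) and the choice of $\varepsilon$,

$$\bar{\mathbb E}\,\mathbb E_*[V(1-V)]\ge v-\bar{\mathbb E}|\beta_*|-\bar{\mathbb E}\,\mathrm{Var}_*(V)\ge c_0.$$

The links $g_*$ and $g_1$ differ only on a set of calibration probability at most $b^{-K}/W$. By (A4) and (6),

$$\mathbb E_1(dP_*/dP_1)^2\le(1+C_Z\delta^2b^{-K}/W)^n\le e^{C_Z}.$$

Cauchy–Schwarz then gives $\mathbb E_1[V(1-V)]\ge e^{-C_Z}(\mathbb E_*[V(1-V)])^2$.

By (A4), $\log(\Phi/(1-\Phi))$ has slope at least $c_Z$, so $V'(1-V)\le e^{-c_Z\delta}V(1-V')$. It follows that

$$V-V'=V(1-V')-V'(1-V)\ge(1-e^{-c_Z\delta})\,V(1-V).$$

Combining these bounds with Jensen's inequality yields

$$\bar{\mathbb E}\,\mathbb E_1[V-V']\ge c_1\delta,\tag{11}$$

where $c_1>0$ does not depend on $A$.

**Step 6 (the method cannot react enough).**
Let $\Lambda_i=dP_i/dP_*$ and $\chi=\int\varphi(y-\delta)^2/\varphi(y)\,dy-1\le C_Z\delta^2$. Put $\pi=P_{\rm cal}(g_0\ne g_*)$ and $\pi'=\lambda^K/W$, so that $\pi+\pi'\le b^{-K}/W$. Computing one observation at a time gives

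$$\mathbb E_*\Lambda_0^2=\mathbb E_*\Lambda_0\Lambda_1=(1+\chi\pi)^n,\qquad\mathbb E_*\Lambda_1^2=(1+\chi\pi+\chi\pi')^n.$$

Hence, by the mean-value theorem and (6),

$$\mathbb E_*(\Lambda_1-\Lambda_0)^2\le n\chi\pi'e^{n\chi(\pi+\pi')}\le C_Ze^{C_Z}N\lambda^K\delta^2.$$

Moreover, $\mathbb E_1V-\mathbb E_0V=\mathbb E_*[(V-\mathbb E_*V)(\Lambda_1-\Lambda_0)]$. By Cauchy–Schwarz, (9) and (7),

$$\bar{\mathbb E}\,|\mathbb E_1V-\mathbb E_0V|\le\Big(\frac{C_Ze^{C_Z}}{(1-\varepsilon)A^K}\Big)^{1/2}\delta.\tag{12}$$

**Step 7 (conclusion).**
Fix $A$ so that (12) is at most $c_1\delta/2$. Then (8) and (11) give $\bar{\mathbb E}(\beta_0-\beta_1)\ge c_1\delta/2$, so (10) gives $S^2\gtrsim f\delta^2/t$. In both cases of Step 4, (6) and (7) now yield

$$S^2\gtrsim f\delta^2/t=(fb\delta)\,\lambda\delta\gtrsim\Gamma(f,r)\asymp\Psi_N(r)^2.\qquad\square$$

### B.2 A packing lemma

A dyadic cube is a *boundary cube* if it touches the boundary of $[0,1]^K$. For $m:[0,1]^K\to[0,1]$, let $\Omega(Q)$ be the oscillation (supremum minus infimum) of $m$ over the $3^K$ cubes of the same size that touch $Q$. For boundary cubes, set $\Omega(Q)=1$.

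The next lemma bounds a sum over all scales by one constant. This is why no logarithm appears, even at $K=2$.

**Lemma 4.** *If $m$ is nondecreasing, then*

$$\sum_{j\ge0}2^j\sigma_j\,\mathrm{vol}\{d:\Omega(Q_j(d))>\sigma_j/2\}\le C_K.$$

*Proof.* Let $\Pi$ be the projection onto $[0,1]^K$, and define on $\mathbb R^K$

$$\tilde m(d)=m(\Pi d)+\sum_{i=1}^K\big(\mathbf 1\{d_i>1\}-\mathbf 1\{d_i<0\}\big).$$

This function is nondecreasing, with oscillation at most $2K+1$. With $\mathbf e=(1,\dots,1)$, every cube, including boundary cubes, satisfies

$$\Omega(Q_j(d))\le\tilde m(d+2^{1-j}\mathbf e)-\tilde m(d-2^{1-j}\mathbf e).$$

Write $d=(y,0)+u\mathbf e$ with $y\in[-1,1]^{K-1}$. This change of variables has unit Jacobian, so it suffices to bound the sum along each line with $y$ fixed. Let $\mu$ be the Stieltjes measure of $u\mapsto\tilde m((y,0)+u\mathbf e)$. Its mass is at most $2K+1$.

Call a dyadic interval of length $2^{-j}$ *heavy* if its $\mu$-mass exceeds $\sigma_j/10$, and let $H_j$ count such intervals. If $\Omega(Q_j(d))>\sigma_j/2$, then one of the five dyadic intervals meeting $[u-2^{1-j},u+2^{1-j}]$ is heavy. The set of such $u$ therefore has length at most $5\cdot2^{-j}H_j$. It remains to bound $\sum_j\sigma_jH_j$.

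Let $I_j(u)$ be the dyadic interval of length $2^{-j}$ containing $u$. Then

$$\sum_j\sigma_jH_j=\int\sum_{j:\,I_j(u)\text{ heavy}}\frac{\sigma_j}{\mu(I_j(u))}\,d\mu(u).$$

Since $\sigma_j\to\infty$, a nonempty inner sum has a largest index $j'$. By nesting, every denominator exceeds $\sigma_{j'}/10$. The inner sum is thus at most $10\sum_{j\le j'}\sigma_j/\sigma_{j'}\le10/(1-2^{-K/2})$. $\square$

### B.3 Proof of Theorem 3

Reflecting coordinates changes the partitions only on a null set, so assume that $g$ is nondecreasing.

**Step 1 (a bounded proxy for the link).**
Let $m(d)=\mathbb E[\ell/(1+\ell)\mid D=d]$, and let $F_d$ be the distribution function of $\ell$ given $D=d$. On $[1,G]$, the map $u\mapsto\mathbb E[uZ/(1+uZ)]$ has derivative at least $\mathbb E[Z/(1+GZ)^2]>0$. Hence $m$ is nondecreasing, and by (A3),

$$\|F_d-F_{d'}\|_\infty\le\|\varphi\|_\infty\,|\log g(d)-\log g(d')|\lesssim|m(d)-m(d')|.\tag{13}$$

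Write $\omega(Q)$ for the oscillation of $m$ on $Q$, and define $\Omega$ from this $m$.

**Step 2 (scales).**
Put $f_j=2^{-j}/\sigma_j=N^{1/2}2^{-j(K+2)/2}$. Then $f_{j_0}\asymp1$, $f_j\le1$ for $j\ge j_0$, and $\sigma_j=(Nf_j^K)^{-1/(K+2)}$.

Since $\hat\Delta\le1$, rule (2) stops no later than the first level $j_1\ge j_0$ with $\sigma_{j_1}\ge1$. At that level $\sigma_{j_1}\asymp1$. Over $j_0\le j\le j_1$, the quantity $2^{-j}\sigma_j=N^{-1/2}2^{j(K/2-1)}$ is largest at $j_0$ if $K\le2$, and at $j_1$ if $K\ge3$. In both cases it is $\lesssim r_N^2\le s^2$.

The rounding in (3) therefore costs only a constant factor. The bin side $\lambda_j=2^{-j}/t_j$ and the nominal count $k_j=N\lambda_j^K$ satisfy

$$k_j\asymp f_j/s^2,\qquad\sigma_j^2/t_j=\lambda_j\sigma_j/f_j\asymp\Gamma(f_j,s)/f_j.\tag{14}$$

The exponent of $f$ in (5) is nonnegative for $K\le2$, and lies in $(-1,0)$ for $K\ge3$. The following expression is thus maximized at $f=1$ and $f=s^2$, respectively:

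$$\min\{1,f/s^2\}\,\Gamma(f,s)\le\Psi_N(s)^2\qquad(0<f\le1).\tag{15}$$

**Step 3 (tune-set noise).**
The number $\nu$ of kept tune points in a cube of level $j$ is binomial, with mean $\gtrsim\sigma_j^{-2}$. Given $\nu$, Hoeffding's inequality bounds the eighth moment of the error of the cube average by $C(1+\nu)^{-4}$. For a binomial variable, $\mathbb E(1+\nu)^{-4}\le24(\mathbb E\nu)^{-4}$.

Let $e(Q)$ be the largest absolute error among the $3^K$ averages entering $\hat\Delta(Q)$, with $e(Q)=0$ for boundary cubes. Then

$$\|e(Q)\|_8\lesssim\sigma_j,\qquad\omega(Q)-2e(Q)\le\hat\Delta(Q)\le\Omega(Q)+2e(Q).\tag{16}$$

The lower bound holds because $m\ge\sup_Qm$ on the upper diagonal neighbor of $Q$, and $m\le\inf_Qm$ on the lower one.

**Step 4 (the random partition).**
Fix $d$, and write $Q_j=Q_j(d)$ and $J=J(d)$. Define

$$\Xi_j=1+\frac2{\sigma_j}\sum_{i=j_0}^je(Q_i).$$

By (16) and the geometric growth of $\sigma_j$, we have $\|\Xi_j\|_4\lesssim1$. At the stopping level, some $i\le J$ has $\hat\Delta(Q_i)\le\sigma_J$. Hence

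$$\omega(Q_J)\le\omega(Q_i)\le\sigma_J+2e(Q_i)\le\sigma_J\Xi_J.\tag{17}$$

Let $j^*=j^*(d)$ be the first $j\ge j_0$ with $\Omega(Q_j)\le\sigma_j/2$. This level is deterministic. If $J>j^*+i$ for some $i\ge0$, then $\hat\Delta(Q_{j^*})>\sigma_{j^*+i}$, and so $e(Q_{j^*})>\sigma_{j^*+i}/4$. Markov's inequality gives $\mathbb P(J>j^*+i)\lesssim2^{-4iK}$. By Cauchy–Schwarz,

$$\mathbb E\frac{\Xi_J^2}{f_J}\le\sum_{j\ge j_0}\frac{\|\Xi_j\|_4^2\,\mathbb P(J\ge j)^{1/2}}{f_j}\lesssim\frac1{f_{j^*}}\Big(1+\sum_{i\ge0}2^{i(K+2)/2-2iK}\Big)\lesssim\frac1{f_{j^*}}.$$

If $j^*=j_0$, then $1/f_{j^*}\lesssim1$. Otherwise $j=j^*-1$ satisfies $\Omega(Q_j)>\sigma_j/2$ and $1/f_{j^*}\lesssim2^j\sigma_j$. Integrating over $d$ and applying Lemma 4 gives

$$\int\mathbb E\big[\Xi_J^2/f_J\big]\,dd\lesssim1.\tag{18}$$

**Step 5 (calibration within a bin).**
Condition on the tune half and on the test difficulty $D$. Let $B$ be the bin containing $D$, with $\nu$ kept calibration points. Let $\bar F$ be the test distribution function of $\ell$ in $B$, and put $\bar U=\bar F(\hat q(D))$.

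Since $\bar F$ is continuous, $\bar U$ is the $\kappa$-th order statistic of $\nu$ uniform variables, with values 0 and 1 at $\kappa=0$ and $\kappa=\nu+1$. Given $(\nu,\kappa)$, its mean is $\kappa/(\nu+1)$ and its variance is at most $1/(4(\nu+2))$. Given $\nu$, the index $\kappa$ has mean $(1-\alpha)(\nu+1)$ and variance at most $1/4$. Finally, $\nu$ is binomial with mean $\asymp k_J$. Therefore, conditionally,

$$\mathbb E\bar U=1-\alpha,\qquad\mathbb E(\bar U-(1-\alpha))^2\le\mathbb E\frac1{\nu+1}\lesssim\frac1{k_J}\asymp\frac{s^2}{f_J}.\tag{19}$$

If $\nu=0$, the threshold is $\pm\infty$ and $U=\bar U$. Otherwise (13) gives $|U-\bar U|\lesssim\omega(B)$. So, again conditionally,

$$\mathbb E(U-\bar U)^2\lesssim\min\{1,k_J\}\,\omega(B)^2.\tag{20}$$

**Step 6 (systematic error).**
The bins of a leaf $Q$ of level $j$ split into at most $Kt_j^{K-1}$ chains in the direction $(1,\dots,1)$. Along a chain, the supremum of $m$ on one bin is at most its infimum on the next. The oscillations along a chain thus sum to at most $\omega(Q)$, and their squares sum to at most $\omega(Q)^2$. Hence the average of $\omega(B)^2$ over the bins of $Q$ is at most $K\omega(Q)^2/t_j$.

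By (19), $\mathbb E[\bar U\mid D]=1-\alpha$, so Jensen's inequality gives $\mathrm{CCE}^2\le\mathbb E(U-\bar U)^2$. Using (20), the bound on the test density and (17),

$$\mathbb E(U-\bar U)^2\lesssim\int\mathbb E\Big[\min\{1,k_J\}\,\frac{\sigma_J^2}{t_J}\,\Xi_J^2\Big]dd.$$

By (14), (15) and (18), the right side is

$$\lesssim\Psi_N(s)^2\int\mathbb E\big[\Xi_J^2/f_J\big]\,dd\lesssim\Psi_N(s)^2.$$

**Step 7 (total error).**
Since $\Xi_J\ge1$, (18) and (19) give $\mathbb E(\bar U-(1-\alpha))^2\lesssim s^2$. With Step 6, this yields $\mathrm{TOT}^2\lesssim s^2+\Psi_N(s)^2$. Finally, $\Psi_N(s)\le\Psi_N(r_N)=r_N\le s$, so $\mathrm{TOT}\lesssim s$. $\square$
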